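# Safe Only up to a Factor: The Exact Reward–Safety Frontier of Offline Convex CMDPs under Partial Data Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning (RL) with function approximation, linear safety constraints can be met with vanishing violation from a dataset whose size is independent of the number of states. We show that this fails for every nontrivial $f$-divergence constraint on the occupancy measure whose generator grows no faster than $x\log x$, and we determine what is possible instead. For each bounded $f$-divergence we give a formula $\Phi(\rho,\tau,\sigma)$ for the lowest constraint level that can be guaranteed, over all discount factors, while keeping a fraction $\rho$ of the optimal reward. Here $\tau$ is the threshold and $\sigma$ is the level of an unknown Slater policy. An algorithm attains $\Phi$ under partial coverage with no dependence on the number of states, at rate $\mathcal O(1/((1-\gamma)\sqrt n))$ for Lipschitz divergences. Any fixed improvement requires $|\mathcal S|^{1-o(1)}$ samples. With full reward and small $\tau$, the threshold must be inflated by a factor of $3$ for total variation, $4.40\ldots$ for Jensen–Shannon and $5$ for squared Hellinger distance. For the KL divergence no finite level can be guaranteed.

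## 1 Introduction

Safe RL seeks high reward subject to constraints on the agent's behavior. Many such constraints are not expected costs. We may want the state distribution to stay near that of safe demonstrations, or to respect a cap at each state. These requirements are convex in the occupancy measure, and they lead to convex constrained Markov decision processes (CMDPs).

Zhang et al. [2024] began the offline study of convex CMDPs under partial coverage. They model the ratio $w=d_\pi/\mu$ between the occupancy measure and the data distribution, and state a violation bound of order $L_g/((1-\gamma)\sqrt n)$. Here $L_g$ is a Lipschitz constant of the constraint in an unspecified norm. Their concentration step is valid, up to constants, in the Euclidean norm. In that norm, however, total variation (TV) has $L_g$ of order at least $\sqrt{|\mathcal S|}$. TV, the KL divergence and state-wise caps are among the convex functions that motivate their work. So a basic question remains: **how safe can an offline learner be when the dataset is much smaller than the state space?**

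We answer it for $f$-divergence constraints. Table 1 gives examples.

**Table 1:** Lowest constraint level that can be guaranteed together with optimal reward, for a threshold $\tau\le1/4$ and no known Slater margin. The $o(1)$ terms vanish as $\tau\to0$.

| Constraint | Best guaranteed level |
|---|---|
| Linear cost (earlier work) | $\tau$ |
| Total variation | $3\tau-\tau^2/(1-\tau)$ |
| Le Cam | $(4-o(1))\,\tau$ |
| Jensen–Shannon | $(4.40\ldots-o(1))\,\tau$ |
| Squared Hellinger | $5\tau-6\tau^2+2\tau^3$ |
| Mass above state-wise caps with total capacity $c>1$ | $\min\{1,c-1\}+o(1)$ |
| KL divergence to the demonstrations | $\infty$ |

Our contributions are as follows.

- We define a reward–safety frontier $\Phi$ through a problem about four random variables that involves no MDP. We give an algorithm that attains it for every bounded divergence, with no discriminator class for the constraint (Theorem 1).
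- We prove a matching lower bound. It holds up to $|\mathcal S|^{1-o(1)}$ samples, even when the reference distribution is known and every candidate ratio is a valid flow (Theorem 2).
- We evaluate the frontier. One consequence is that Slater's condition no longer suffices for safety. For a small TV threshold $\tau$, a safe policy can be found if $\sigma<\tau/3$, but in general not if $\sigma>\tau/3$. In the first case the best reward fraction at zero violation tends to $(\tau-3\sigma)/(\tau-\sigma)$ (Corollary 1).

### 1.1 Related Work

**Offline Safe RL:** For tabular problems with linear costs, Chen et al. [2022] show that Slater's condition is necessary and sufficient for zero violation. Ko et al. [2025] treat linear costs with general function approximation and partial coverage. Our flow test and its error bound (Lemma 3) are due to Ozdaglar et al. [2023]. Foster et al. [2022] use hidden random structure in a large state space to prove offline lower bounds under value realizability.

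**Convex MDP:** Zahavy et al. [2021] and Lin et al. [2026] study the online problem. Vlastelica et al. [2024] impose KL constraints on state occupancies in a practical offline method.

**Hypothesis Selection and Testing:** Among known densities, one can select a density within a factor $3$ of the best in TV [Yatracos, 1985]. The factor is optimal for proper rules [Bousquet et al., 2019] and, as the class grows, for mixtures [Aamand et al., 2026]. Modak et al. [2025] bound the analogous two-point constant for Hellinger distance. These problems have no reward and are closest to our endpoint $\rho=0$. The first-order TV upper bound $\tau+2\sigma$ at $\rho=1$ also follows from Yatracos's argument. What is new here is the whole frontier, for every bounded divergence and with an unknown base measure.

We borrow two techniques. Moment matching as a route to nearly linear lower bounds comes from Raskhodnikova et al. [2009] and Valiant and Valiant [2011]. Designing the gains of exponential weights through a local optimization follows the spirit of Lattimore and Szepesvári [2020].

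## 2 Problem Setup

### 2.1 Convex CMDP problem

Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, unknown kernel $T$, reward $r\in[0,1]$, discount $\gamma\in(0,1)$ and known initial distribution $\mu_0$. A policy has occupancy measure $d_\pi(s,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a)$, state marginal $d_\pi(s)$ and reward $J(\pi)=\langle r,d_\pi\rangle$.

Let $\phi:[0,\infty)\to\mathbb R$ be continuous and convex with $\phi(1)=0$, and let $\phi'(\infty)=\lim_{x\to\infty}\phi(x)/x$. Put $\ell(p,q)=q\,\phi(p/q)$ for $q>0$ and $\ell(p,0)=p\,\phi'(\infty)$. Given a reference distribution $d_E\in\Delta(\mathcal S)$, the problem is

$$\max_\pi J(\pi)\quad\text{s.t.}\quad g(d_\pi)\le\tau,\qquad g(d):=\sum_s\ell\big(d(s),d_E(s)\big).\tag{1}$$

We call the divergence *bounded* if $\phi'(\infty)<\infty$. Then $\ell$ is continuous, convex and positively homogeneous on $\mathbb R_+^2$. We call it *$L$-Lipschitz* if $\ell$ is $L$-Lipschitz in the $\ell_1$ norm.

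### 2.2 Offline Reinforcement Learning

The learner has $2n$ i.i.d. tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, $r_i=r(s_i,a_i)$ and $s_i'\sim T(\cdot\mid s_i,a_i)$. It also has independent samples $z_1,\dots,z_n\sim d_E$. It knows the behavior policy $\pi_\mu(a\mid s)$ but not $\mu$.

For $w:\mathcal S\times\mathcal A\to\mathbb R_+$, write $w(s)=\sum_a\pi_\mu(a\mid s)w(s,a)$. The measure $\mu\cdot w$ then has state marginal $\mu(s)w(s)$. Let $\pi_w(a\mid s)=\pi_\mu(a\mid s)w(s,a)/w(s)$, taken uniform when $w(s)=0$. The flow residual of $w$ is

$$R_w(s)=\mu(s)w(s)-\gamma\sum_{s',a'}T(s\mid s',a')\mu(s',a')w(s',a')-(1-\gamma)\mu_0(s).$$

The first two assumptions are the finite-class versions of those in Zhang et al. [2024].

**Assumption 1 (Realizability and partial coverage).** $\mathcal W$ is a finite class of functions with values in $[0,B_w]$. Some optimal policy $\pi^*$ of (1) has $d_{\pi^*}=\mu\cdot w^*$ with $w^*\in\mathcal W$.

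**Assumption 2 (Completeness).** $\mathcal X\subset[-1,1]^{\mathcal S}$ is finite, and each $w\in\mathcal W$ has some $x\in\mathcal X$ with $x^\top R_w=\|R_w\|_1$.

**Assumption 3 (Slater level).** For a known $\sigma\in(0,\tau]$, some policy $\pi_0$ has $g(d_{\pi_0})\le\sigma$ and $d_{\pi_0}=\mu\cdot w_0$ with $w_0\in\mathcal W$.

The learner does not know $w_0$. For $\sigma=\tau$, Assumption 3 follows from Assumption 1.

## 3 Algorithm Design and Main Results

### 3.1 Algorithm Design

**Definition 1 (Frontier).** A *scenario* is a finitely valued random vector $(G,Y,V,U)$ with $Y,V,U\ge0$, such that $Y$ is a function of $G$ and $\mathbb E[U\mid G,V]=1$. With $\bar V=\mathbb E[V\mid G]$, its value at $\rho\in[0,1]$ is

$$F(\rho)=\mathbb E\,\phi\big(U(\rho Y+(1-\rho)\bar V)\big).$$

It is *admissible* if $\mathbb EY=\mathbb EV=1$, $\mathbb E\phi(Y)\le\tau$ and $\mathbb E\phi(UV)\le\sigma$. Define $\Phi(\rho,\tau,\sigma)$ as the supremum of $F(\rho)$ over admissible scenarios.

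To interpret this, draw a state from $d_E$ and let $G$ be what the learner can observe there. Then $Y$ is the apparent density, relative to $d_E$, of a high-reward candidate, and $V$ is that of the unidentified Slater policy. The variable $U$ is a state-by-state fluctuation of $\mu$ that a small sample cannot reveal.

Scenarios can be *mixed*: choose one at random and append the choice to $G$. The quantities $F$, $\mathbb EY$, $\mathbb EV$, $\mathbb E\phi(Y)$ and $\mathbb E\phi(UV)$ are all linear under mixing. This gives a dual description of $\Phi$.

**Lemma 1 (Multipliers).** For a bounded divergence there are $\lambda,\nu\ge0$ and $\beta_0,\beta_1,\beta_2\in\mathbb R$ such that $\Phi(\rho,\tau,\sigma)=\lambda\tau+\nu\sigma+\beta_0+\beta_1+\beta_2$, and every scenario, admissible or not, satisfies

$$F(\rho)\le\lambda\,\mathbb E\phi(Y)+\nu\,\mathbb E\phi(UV)+\beta_0+\beta_1\mathbb EY+\beta_2\mathbb EV.\tag{2}$$

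The next lemma converts (2) into quantities that are linear in the unknown masses $\mu(s)$ and $d_E(s)$. Such quantities can be estimated from samples.

**Lemma 2 (Scores).** Suppose the divergence is $L$-Lipschitz and (2) holds. Set $\Lambda=3B_w((1+\nu)L+|\beta_2|)$. Take $y,v_1,\dots,v_k\in[0,B_w]$ and a probability vector $p$, and let $\bar y=\rho y+(1-\rho)\sum_jp_jv_j$. Then there are $a_j,b_j\in[-\Lambda,\Lambda]$ such that, for all $u,q\ge0$ and all $j$,

$$\ell(u\bar y,q)-\nu\,\ell(uv_j,q)-\beta_2uv_j\le a_ju+b_jq,\tag{3}$$

$$\sum_jp_j(a_ju+b_jq)\le\lambda\,\ell(uy,q)+\beta_1uy+\beta_0q.\tag{4}$$

The proof finds the scores by a one-dimensional convex minimization. We fix one solution for each input. Set

$$\epsilon_n=\sqrt{\frac{\log(6|\mathcal W||\mathcal X|/\delta)}{2n}},\qquad\zeta=4B_w\epsilon_n,\qquad\kappa=4\Lambda\epsilon_n,\qquad\eta=\epsilon_n/\Lambda.$$

---

**Algorithm 1: Reject or Repair**

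1. **Screen.** Let $\mathcal W_1$ consist of those $w\in\mathcal W$ such that, for all $x\in\mathcal X$,
$$\frac1n\sum_{i\le n}w(s_i,a_i)\big(x(s_i)-\gamma x(s_i')\big)-(1-\gamma)\mu_0^\top x\le\zeta.$$

2. **Audit.** For each $w\in\mathcal W_1$, start with $p_1$ uniform on $\mathcal W_1$. For $t=1,\dots,n$, let $(a_{t,v}(s),b_{t,v}(s))_{v\in\mathcal W_1}$ be the scores for the inputs $y=w(s)$, $(v(s))_{v\in\mathcal W_1}$ and $p_t$. Set
$$\psi_t(v)=a_{t,v}(s_{n+t})+b_{t,v}(z_t),\qquad p_{t+1}(v)\propto p_t(v)\,e^{\eta\psi_t(v)}.$$

3. **Reject or repair.** Let $Z_w=\frac1n\sum_t\langle p_t,\psi_t\rangle$. Reject $w$ if $Z_w>\lambda\tau+\beta_0+\beta_1+\kappa$. Define the repaired ratio
$$w^{\rm rep}=\rho w+\frac{1-\rho}n\sum_t\sum_vp_t(v)\,v.$$

4. **Output.** Among the unrejected $w\in\mathcal W_1$, let $\hat w$ maximize $\frac1n\sum_{i\le n}w(s_i,a_i)r_i$. Return $\hat\pi=\pi_{\hat w^{\rm rep}}$, or $\pi_\mu$ if no candidate remains.

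---

The algorithm never estimates $g$. The statistic $Z_w$ serves two purposes. A large value shows that $w$ is unsafe, by (4). A small value bounds the constraint level of the repaired ratio, by (3). Scores are evaluated only at sampled states.

### 3.2 Theoretical Results

**Theorem 1 (The frontier is attainable).** Let Assumptions 1–3 hold, let $\rho\in[0,1]$, and let the divergence be $L$-Lipschitz. With probability at least $1-\delta$,

$$J(\hat\pi)\ge\rho J(\pi^*)-\frac{10B_w\epsilon_n}{1-\gamma},\qquad g(d_{\hat\pi})\le\Phi(\rho,\tau,\sigma)+12\Lambda\epsilon_n+\frac{8LB_w\epsilon_n}{1-\gamma}.$$

For any bounded divergence and any $\xi>0$, running the algorithm on a Lipschitz approximation gives the same reward bound and

$$g(d_{\hat\pi})\le\Phi(\rho,\tau,\sigma)+\xi+\frac{CB_w\epsilon_n}{1-\gamma},$$

where $C$ depends only on $\phi,\rho,\tau,\sigma,\xi$.

**Theorem 2 (The frontier cannot be improved).** Suppose $\phi(x)=\mathcal O(x\log x)$ as $x\to\infty$. Fix $\gamma\in(0,1)$, $\rho\in[0,1]$, $0<\sigma\le\tau$ and

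$$\tau'<\gamma\,\Phi(\rho,\tau/\gamma,\sigma/\gamma).$$

There are $\varepsilon_0>0$ and an integer $m$ with the following property. For every $\varepsilon>0$ there are arbitrarily large state spaces $\mathcal S$, each carrying a finite family of instances, such that:

1. Every instance satisfies Assumptions 1–3, with $|\mathcal A|=B_w=m+1$, $|\mathcal W|\le2m+1$, $|\mathcal X|=1$ and $\mu=d_{\pi_\mu}$.
2. All instances share the same known $r,\mu_0,\pi_\mu,d_E,\mathcal W,\mathcal X$.
3. No algorithm using at most $|\mathcal S|^{1-\varepsilon}$ transitions achieves, on every instance with probability at least $2/3$,
$$J(\hat\pi)\ge\rho J(\pi^*)-\varepsilon_0\quad\text{and}\quad g(d_{\hat\pi})\le\tau'.$$

Since $\gamma\Phi(\rho,\tau/\gamma,\sigma/\gamma)\ge\gamma\Phi(\rho,\tau,\sigma)$, every level below $\Phi$ is excluded when $\gamma$ is close to $1$. The small-threshold factors in Table 1 are sharp at every fixed $\gamma$. In particular, no algorithm satisfies the bound of Zhang et al. [2024] with $L_g$ measured in the $\ell_1$ norm.

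**Remark 1.** The exponent in Theorem 2 is optimal. For a Lipschitz divergence, the empirical state distributions estimate all the values $g(\mu\cdot w)$ within $\mathcal O(LB_w\sqrt{|\mathcal S|/n})$. The best safety guarantee therefore stays essentially flat from constant to nearly linear sample size, and only then falls to $\tau$.

## 4 Theoretical Analysis

We derive the Lipschitz case of Theorem 1 from three lemmas, proved in Appendix A. Theorem 2 is proved in Appendix B. By Lemma 1,

$$g(d_{\hat\pi})-\Phi=\underbrace{g(d_{\hat\pi})-g(\mu\cdot\hat w^{\rm rep})}_{\rm I}+\underbrace{g(\mu\cdot\hat w^{\rm rep})-Z_{\hat w}-\nu\sigma-\beta_2}_{\rm II}+\underbrace{Z_{\hat w}-\lambda\tau-\beta_0-\beta_1}_{\rm III}.$$

The following lemmas hold on a common event of probability at least $1-\delta$.

**Lemma 3.** We have $w^*,w_0\in\mathcal W_1$. Every $w$ in the convex hull of $\mathcal W_1$ satisfies $\|d_{\pi_w}-\mu\cdot w\|_1\le2\zeta/(1-\gamma)$. Every empirical reward in Step 4 is within $B_w\epsilon_n$ of $\langle r,\mu\cdot w\rangle$.

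**Lemma 4.** The ratio $w^*$ is not rejected.

**Lemma 5.** Every $w\in\mathcal W_1$ satisfies $g(\mu\cdot w^{\rm rep})\le Z_w+\nu\sigma+\beta_2+2\kappa$.

Lemma 3 gives ${\rm I}\le2L\zeta/(1-\gamma)$, Lemma 5 gives ${\rm II}\le2\kappa$, and Step 3 gives ${\rm III}\le\kappa$. Their sum is the safety bound. Since rewards are nonnegative, Lemmas 3 and 4 also give

$$J(\hat\pi)\ge\rho\langle r,\mu\cdot\hat w\rangle-\frac{2\zeta}{1-\gamma}\ge\rho J(\pi^*)-2B_w\epsilon_n-\frac{8B_w\epsilon_n}{1-\gamma}.$$

## 5 Examples

The results of this section are proved in Appendix C. First, no nontrivial divergence constraint can be enforced exactly at full reward.

**Proposition 1.** If the divergence is bounded and $0<\tau<\phi(0)+\phi'(\infty)$, then $\Phi(1,\tau,\tau)>\tau$. If $\phi'(\infty)=\infty$, as for KL, then $\Phi(\rho,\tau,\sigma)=\infty$ for all $\rho$ and all $0<\sigma\le\tau$.

The number $\phi(0)+\phi'(\infty)$ is the maximum of the divergence, so larger thresholds are vacuous.

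**Proposition 2.** Let $0<\sigma\le\tau\le1/4$.

(a) *Total variation,* $\phi(x)=|x-1|/2$. We have $\Phi(1,\tau,\sigma)=\tau+2\sigma-\sigma^2/(1-\tau)$. For all $\rho$,
$$0\le\rho\tau+(3-\rho)\sigma-\Phi(\rho,\tau,\sigma)\le4\sigma\sqrt\tau.$$

(b) *Squared Hellinger,* $\phi(x)=(\sqrt x-1)^2/2$. Write $\tau=1-\cos\alpha$ and $\sigma=1-\cos\alpha_0$ with acute angles. Then
$$\Phi(1,\tau,\sigma)=1-\cos\alpha_0\cos(\alpha+\alpha_0).$$

(c) *Le Cam and Jensen–Shannon,* $\phi(x)=\frac{1+x}2-M(x)$, where respectively
$$M(x)=\frac{2x}{1+x}\qquad\text{and}\qquad M(x)=\frac{(1+x)\log_2(1+x)-x\log_2x}2.$$
Let $x_*>1$ solve $\phi(x_*)=\tau/(2\sigma)$. Then $\Phi(1,\tau,\sigma)\le(1+x_*)\sigma$, and the ratio of the two sides tends to $1$ as $\tau\to0$ with $\sigma/\tau$ fixed. For $\sigma=\tau$, the two values of $x_*$ are $3$ and $3.40\ldots$

(d) *State-wise caps,* $\phi(x)=(x-c)_+$ with $c>1$. We have
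$$\min\{1,c-1\}\le\Phi(1,\tau,\sigma)\le\min\{1,c-1+\tau+2\sigma\}.$$

Part (a) and the two theorems give the price of insisting on zero violation.

**Corollary 1.** Consider TV with $\gamma$ and $\sigma/\tau$ fixed.

- If $\rho\tau+(3-\rho)\sigma<\tau\le1/4$, Algorithm 1 is exactly safe with probability at least $1-\delta$ once $n$ exceeds a bound independent of $|\mathcal S|$. It earns a fraction $\rho$ of the optimal reward, up to $\mathcal O(n^{-1/2})$.
- If $\rho\tau+(3-\rho)\sigma>\tau$ and $\tau$ is small enough, this guarantee requires $|\mathcal S|^{1-o(1)}$ samples.

## 6 Conclusions

Density ratios let an offline learner enforce linear constraints in large state spaces. For divergence constraints they give a strictly weaker guarantee, and $\Phi$ is the best one valid for all discount factors. Several questions remain open. We have not determined the frontier exactly for fixed $\gamma$ away from small thresholds, or for convex constraints that are not sums over states. Our algorithm also enumerates pairs in $\mathcal W$, so it is not oracle-efficient.

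# Appendix

## A Proof of Theorem 1

**Proof of Lemma 1.** Let $\Psi(x_1,x_2,x_3,x_4)$ be the supremum of $F(\rho)$ over scenarios with $\mathbb EY=x_1$, $\mathbb EV=x_2$, $\mathbb E\phi(Y)\le x_3$ and $\mathbb E\phi(UV)\le x_4$.

Mixing shows that $\Psi$ is concave. It is never $+\infty$, because $\phi(x)\le\phi(0)+x\phi'(\infty)$. It exceeds $-\infty$ near $(1,1,\tau,\sigma)$, because $\tau,\sigma>0$ and the constant scenario $Y=x_1$, $V=x_2$, $U=1$ is feasible there.

Hence $\Psi$ has a supergradient $(\beta_1,\beta_2,\lambda,\nu)$ at $(1,1,\tau,\sigma)$. Monotonicity in $x_3,x_4$ gives $\lambda,\nu\ge0$. With $\beta_0=\Phi-\beta_1-\beta_2-\lambda\tau-\nu\sigma$, the supergradient inequality gives (2). ∎

**Proof of Lemma 2.** By homogeneity it suffices to take $(u,q)=(t,1-t)$ with $t\in[0,1]$. Let $H_j(t)$ be the left side of (3), and let $Q(t)$ be the right side of (4). The function $Q$ is convex and Lipschitz. Assumption 1 implies $B_w\ge1$, so $|H_j|\le\Lambda/3$ and $H_j$ is $2\Lambda/3$-Lipschitz.

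Let $\hat H_j$ be the least concave majorant of $H_j$. It obeys the same two bounds. For the Lipschitz bound, note that it agrees with $H_j$ at the endpoints and lies below both $H_j(0)+2\Lambda t/3$ and $H_j(1)+2\Lambda(1-t)/3$.

*Step 1: $\sum_jp_j\hat H_j\le Q$.* Fix $t\in(0,1)$, and let $\Theta_j$ be finitely valued variables in $(0,1)$ with mean $t$. Put $c=t/(1-t)$. Build a scenario with constant $G$ as follows. Draw $j\sim p$, then draw $\Theta$ from the law of $\Theta_j$ reweighted by $(1-\Theta_j)/(1-t)$. Set

$$Y=cy,\qquad V=cv_j,\qquad U=\frac{\Theta}{c(1-\Theta)}.$$

Then $\mathbb E[U\mid j]=1$. Moreover, for every $x\ge0$,

$$(1-t)\,\mathbb E[\phi(Ucx)\mid j]=\mathbb E\,\ell(\Theta_jx,1-\Theta_j).$$

Multiplying (2) by $1-t$ therefore gives $\sum_jp_j\mathbb EH_j(\Theta_j)\le Q(t)$. This extends to $[0,1]$-valued $\Theta_j$ by shrinking them toward $t$ and taking a limit. Since $\hat H_j(t)$ is the supremum of $\mathbb EH_j(\Theta_j)$ over such variables, the claim holds on $(0,1)$. It holds at the endpoints by continuity.

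*Step 2: tangents.* Let $t_*$ minimize the convex function $Q-\sum_jp_j\hat H_j$. At $t_*$ there are a subgradient $h$ of $Q$ and supergradients $h_j\in[-2\Lambda/3,2\Lambda/3]$ of $\hat H_j$ such that $(h-\sum_jp_jh_j)(t-t_*)\ge0$ on $[0,1]$. If $t_*$ is an endpoint, take the one-sided derivatives.

Put $A_j(t)=\hat H_j(t_*)+h_j(t-t_*)$. Then $A_j\ge H_j$ and $|A_j|\le\Lambda$. By Step 1,

$$\sum_jp_jA_j(t)\le Q(t_*)+h(t-t_*)\le Q(t).$$

Take $a_j=A_j(1)$ and $b_j=A_j(0)$. ∎

**The common event.** We use the Hoeffding–Azuma inequality. If $n$ adapted variables lie in an interval of length $D$, their average exceeds the average of their conditional means by $D\epsilon_n$ with probability at most $\delta/(6|\mathcal W||\mathcal X|)$.

Apply it in both directions to the statistics of Step 1, with $D=4B_w$, and to the empirical rewards of all $w\in\mathcal W$, with $D=B_w$.

Now condition on the first $n$ transitions, which fix $\mathcal W_1$. In the audit of $w$, the conditional mean of $\psi_t(v)$ given the past is

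$$\bar\psi_t(v)=\sum_s\big(a_{t,v}(s)\mu(s)+b_{t,v}(s)d_E(s)\big).$$

For every $w\in\mathcal W_1$, the same inequality with $D=4\Lambda$ gives

$$Z_w\le\frac1n\sum_t\langle p_t,\bar\psi_t\rangle+\kappa,\qquad\frac1n\sum_t\bar\psi_t(w_0)\le\frac1n\sum_t\psi_t(w_0)+\kappa,\tag{5}$$

the second whenever $w_0\in\mathcal W_1$. We have used at most $6|\mathcal W||\mathcal X|$ events in total.

**Proof of Lemma 3.** The statistic in Step 1 is within $\zeta$ of $x^\top R_w$. Since $R_{w^*}=R_{w_0}=0$, both ratios pass. By Assumption 2, $\|R_w\|_1\le2\zeta$ on $\mathcal W_1$. The map $w\mapsto R_w$ is affine, so the same bound holds on the convex hull.

Let $P$ be the column-stochastic state transition matrix of $\pi_w$, and let $e(s)=\mu(s)w(s)-d_{\pi_w}(s)$. Then $R_w=(I-\gamma P)e$, so $\|R_w\|_1\ge(1-\gamma)\|e\|_1$. Both measures choose actions according to $\pi_w$, so $\|e\|_1=\|\mu\cdot w-d_{\pi_w}\|_1$. The reward statement is part of the common event. ∎

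**Proof of Lemma 4.** In the audit of $w^*$, sum (4) over states with $(u,q)=(\mu(s),d_E(s))$. This gives $\langle p_t,\bar\psi_t\rangle\le\lambda g(d_{\pi^*})+\beta_1+\beta_0$. Now use $g(d_{\pi^*})\le\tau$ and the first inequality of (5). ∎

**Proof of Lemma 5.** Let $w^{(t)}=\rho w+(1-\rho)\sum_vp_t(v)v$. Summing (3) over states, for the index $w_0$, gives

$$g(\mu\cdot w^{(t)})\le\bar\psi_t(w_0)+\nu\sigma+\beta_2.$$

Exponential weights with gains in an interval of length $4\Lambda$ has regret at most $\log|\mathcal W|/\eta+\eta n(4\Lambda)^2/8$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. This is at most $n\kappa$, so $\frac1n\sum_t\psi_t(w_0)\le Z_w+\kappa$. Average over $t$, and apply (5) and the convexity of $g$. ∎

**Bounded divergences.** Interpolate the convex function $t\mapsto\ell(t,1-t)$ linearly on a fine grid containing $1/2$, and extend it homogeneously. For any $\xi'>0$, this yields a Lipschitz divergence $\tilde\ell$ with $|\tilde\ell(p,q)-\ell(p,q)|\le\xi'(p+q)$. The two constraint functions then differ by at most $2\xi'$ on probability vectors.

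Inequality (2) holds for $\tilde\ell$ with the same $\lambda,\nu$, after raising the $\beta_i$ by a total of $2\xi'(1+\lambda+\nu)$. The proofs above use only (2) and the feasibility of $\pi^*$ and $\pi_0$. Apply them to $\tilde\ell$ with levels $\tau+2\xi'$ and $\sigma+2\xi'$. The resulting bound on $g$ has the additional term $4\xi'(1+\lambda+\nu)$, which we set equal to $\xi$. ∎

## B Proof of Theorem 2

**Lemma 6 (Moment matching).** Take finitely many finitely supported laws on $[0,\infty)$, each with mean one. Fix an integer $k\ge1$ and numbers $\Delta,x_{\max}>0$. There are an integer $b$ and one vector $u\in\mathbb R_+^b$ for each law $\mathcal L$ such that:

- each vector has mean one;
- the power sums $\sum_lu_l^i$, for $i\le k$, are the same for all the laws;
- $\big|\frac1b\sum_l\phi(xu_l)-\mathbb E_{U\sim\mathcal L}\phi(xU)\big|\le\Delta$ for all $x\in[0,x_{\max}]$.

*Proof.* For large $t$, round the probabilities of $\mathcal L$ to multiples of $1/t$ and rescale. This gives a vector $a\in\mathbb R_+^t$ of mean one. Its entries are bounded uniformly in $t$, and its empirical law tends to $\mathcal L$.

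Let $H=t^{2/3}$. Append $k$ entries $Hy_1,\dots,Hy_k$ that solve

$$\sum_{j\le k}y_j^i=\sum_{j\le k}j^i+H^{-i}\Big(t-\sum_la_l^i\Big),\qquad i=1,\dots,k.$$

The last term is zero for $i=1$ and is $\mathcal O(t^{-1/3})$ for $i\ge2$. The Jacobian $(ij^{i-1})_{i,j}$ at $y=(1,\dots,k)$ is invertible. By the inverse function theorem, for large $t$ there is a solution with $|y_j-j|\le1/2$.

The $i$th power sum of the extended vector is $t+H^i\sum_jj^i$, whatever the law. Divide all the vectors by their common mean, which tends to one. The appended entries contribute $\mathcal O(H\log H/t)\to0$ to the average of $\phi$. The contribution of the other entries converges uniformly in $x$, because $\phi$ is uniformly continuous on compact sets. ∎

**Step 1: one scenario for all mixture weights.** In this appendix, admissibility and $\Phi(\theta)$ refer to the levels $(\tau/\gamma,\sigma/\gamma)$. By Jensen's inequality,

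$$\mathbb E\phi(\bar V)\le\mathbb E\phi(V)\le\mathbb E\phi(UV).\tag{6}$$

Replacing $Y$ by $\bar V$ thus preserves admissibility, and it makes $F$ constant and equal to $F(0)$. Hence $\Phi(\theta)\ge\Phi(0)$. As a supremum of convex functions, $\Phi$ is convex in $\theta$, and so it is nondecreasing.

Each $\theta\in[\rho,1]$ therefore has an admissible scenario with $\gamma F(\theta)>\tau'$. By compactness, finitely many scenarios cover the interval. By the minimax theorem, one mixture of them satisfies $\gamma F>\tau'$ on all of $[\rho,1]$. Mixing in a little of the scenario $Y=V=U=1$ makes both constraints strict.

Fix this scenario. By continuity there is $\Delta>0$ such that

$$\gamma\mathbb E\phi(Y)\le\tau-\Delta,\qquad\gamma\mathbb E\phi(UV)\le\sigma-\Delta,\tag{7}$$

and

$$\gamma\,\mathbb E\phi\big(U(\theta Y+\theta'V+(1-\theta-\theta')\bar V)\big)>\tau'+\Delta\tag{8}$$

whenever $\theta,\theta'\ge0$, $\theta+\theta'\le1$, $\theta\ge\rho-\Delta$ and $\theta'\le\Delta$.

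Set $m=\lceil10/\Delta\rceil$ and $\varepsilon_0=(1-\gamma)\Delta$, and take an integer $k>1/\varepsilon$. Let $x_{\max}$ be the largest value of $Y$ and $V$. Apply Lemma 6 to the point mass at $1$ and to the conditional laws of $U$ given $(G,V)$. Call the resulting vectors $u^0$ and $u^{G,V}$.

**Step 2: the instances.** Let $\omega=(G,V_1,\dots,V_m)$, where the $V_j$ are conditionally independent copies of $V$ given $G$. Put $V_0=Y$. For each value $\omega$ of positive probability $P(\omega)$, create $N$ blocks of $b$ absorbing states. Add an initial state $s_0$, and let $\mathcal A=\{0,\dots,m\}$. Define

$$d_E(s_0)=1-\gamma,\qquad d_E(s)=\frac{\gamma P(\omega)}{Nb},\qquad T(s\mid s_0,j)=\frac{P(\omega)}{Nb}\,V_j(\omega)\,u(s),$$

where $s$ lies in a block of $\omega$. The function $u$ depends on the *type* of the instance:

- In type $0$, the restriction of $u$ to each block is a permutation of $u^0$.
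- In type $i\in\{1,\dots,m\}$, it is a permutation of $u^{G,V_i}$.

Each block has mean one and $\mathbb EV_j=1$, so $T$ is a transition kernel. The only nonzero reward is $r(s_0,0)=1$. The behavior policy is uniform, and $\mu=d_{\pi_\mu}$.

A policy affects $J$ and $g$ only through its first action distribution $\theta=(\theta_0,\dots,\theta_m)$. Let $X_\theta=\sum_j\theta_jV_j$. Then

$$J=(1-\gamma)\theta_0,\qquad g=\gamma\,\mathbb E_\omega\frac1b\sum_l\phi(u_lX_\theta),\tag{9}$$

where $(u_l)$ is the vector used at $\omega$. Neither quantity depends on the permutations.

If the policy acts uniformly after $s_0$, its ratio is $(m+1)\theta_j$ at $(s_0,j)$ and $(m+1)X_\theta/\sum_jV_j$ elsewhere, with $0/0=0$. This ratio is at most $m+1$ and does not depend on $u$.

By (6), (7) and Lemma 6, in type $0$ action $0$ has $g\le\tau$ and action $1$ has $g\le\sigma$. In type $i\ge1$, action $i$ has $g\le\sigma$. Let $\mathcal W$ contain the ratios of the $m+1$ pure first actions, together with that of one optimal $\theta$ for each type $i\ge1$. All residuals vanish in every instance, so we may take $\mathcal X=\{0\}$. Assumptions 1–3 hold.

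**Step 3: the types are indistinguishable.** Let $\mathbb P_i$ be the law of the data when type $i$ is used with independent uniform permutations. Each transition involves exactly one absorbing state. Everything about the transition except the position of that state within its block has a law that does not depend on $u$.

Given the blocks, the positions in different blocks are independent. In a block visited $h\le k$ times, the probability of any sequence of positions is a symmetric polynomial of degree $h$ in that block's vector. It is therefore determined by the first $k$ power sums, and so it is the same for all types.

Each block has probability at most $1/N$. With $n'\le|\mathcal S|^{1-\varepsilon}$ transitions, some block is visited more than $k$ times with probability at most $(n')^{k+1}/N^k$. This tends to zero as $N\to\infty$, because $|\mathcal S|=\mathcal O(N)$ and $(1-\varepsilon)(k+1)<k$. For large $N$, therefore, ${\rm TV}(\mathbb P_0,\mathbb P_i)\le1/10$ for all $i$.

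**Step 4: conclusion.** Suppose an algorithm succeeds with probability at least $2/3$ on every instance. In type $0$ we have $J(\pi^*)=1-\gamma$, so $\mathbb P_0(\theta_0\ge\rho-\Delta)\ge2/3$.

At most $1/\Delta\le m/10$ coordinates of $\theta$ exceed $\Delta$. Hence some $i\ge1$ has $\mathbb P_0(\theta_i>\Delta)\le1/10$. It follows that

$$\mathbb P_i(\theta_0\ge\rho-\Delta,\ \theta_i\le\Delta)\ge\tfrac23-\tfrac1{10}-\tfrac1{10}>\tfrac13.$$

Fix $\theta$ in this event. By (9) and Lemma 6, in type $i$ we have $g\ge\gamma\mathbb E\phi(UX_\theta)-\Delta$, where $U$ is drawn from its conditional law given $G$ and $V=V_i$. Conditionally on $(G,V_i,U)$, each other $V_j$ with $j\ge1$ has mean $\bar V$. Jensen's inequality and (8) now give $g>\tau'$. The algorithm thus fails with probability greater than $1/3$ on some instance of type $i$, a contradiction. ∎

## C Proofs for Section 5

Let $U_N$ equal $N$ with probability $1/N$ and $0$ otherwise.

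For $e\in(0,1)$ and $p\in[0,1]$, define the *erasure scenario* as follows. With probability $e$, set $(G,Y,V,U)=(1,p/e,0,U_N)$. Otherwise set it to $(0,\frac{1-p}{1-e},\frac1{1-e},1)$. Write

$$D(p,e)=e\,\phi(p/e)+(1-e)\,\phi\Big(\frac{1-p}{1-e}\Big).$$

The scenario is admissible when $D(p,e)\le\tau$ and $D(0,e)\le\sigma$. In that case, letting $N\to\infty$ gives

$$\Phi(1,\tau,\sigma)\ge e\,\phi(0)+p\,\phi'(\infty)+(1-e)\,\phi\Big(\frac{1-p}{1-e}\Big).\tag{10}$$

**Proof of Proposition 1.** Suppose $\phi'(\infty)=\infty$. Take $p=e$ with $D(0,e)\le\sigma$, and replace $G$ by a constant. Then $Y=\bar V=1$, so $F(\rho)=e\,\mathbb E\phi(U_N)\to\infty$ for every $\rho$.

Now suppose the divergence is bounded. Subtracting $\phi'(\infty)(x-1)$ from $\phi$ does not change $\Phi$. We may thus assume that $\phi'(\infty)=0$, so that $\phi$ is nonincreasing and $\tau<\phi(0)$. As $e$ runs over $(0,1)$, $D(0,e)$ runs continuously from $0$ to $\phi(0)$. Choose $e$ with $D(0,e)=\tau$.

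If $\phi(1/(1-e))<0$, then (10) with $p=e$ gives $\Phi\ge e\phi(0)>\tau$. Otherwise $\phi$ vanishes on $[1,\infty)$, and $\tau=e\phi(0)$. Choose $p>e$ with $0<D(p,e)\le\tau$. Then (10) gives $\Phi\ge\tau+D(p,e)>\tau$. ∎

**Proof of Proposition 2(a).** For a variable $Z\ge0$ of mean one, $\mathbb E\phi(Z)=\mathbb E(1-Z)_+=1-\mathbb E\min\{Z,1\}$. Let $X=\rho Y+(1-\rho)\bar V$ and $\bar\tau=\rho\tau+(1-\rho)\sigma$. By (6) and convexity, $\mathbb E(1-X)_+\le\bar\tau$.

*Upper bound.* Put $O=\mathbb E[\min\{UV,1\}\mid G,V]$ and $K=\min\{O,X\}$. Then $O\le\min\{V,1\}$ and $\mathbb EO\ge1-\sigma$. Since $O-K\le(1-X)_+$, we also have $\mathbb EK\ge1-\sigma-\bar\tau$.

Because $K\le\min\{X,V\}$, we have $\min\{UX,1\}\ge(K/V)\min\{UV,1\}$, with $0/0=0$. Using $K\le O$ and then Cauchy–Schwarz,

$$1-F(\rho)\ge\mathbb E\frac{KO}V\ge\mathbb E\frac{K^2}{K+V-O}\ge\frac{(\mathbb EK)^2}{\mathbb EK+\sigma}\ge\frac{(1-\sigma-\bar\tau)^2}{1-\bar\tau}.$$

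Thus $\Phi\le\bar\tau+2\sigma-\sigma^2/(1-\bar\tau)$. Note that $\bar\tau+2\sigma=\rho\tau+(3-\rho)\sigma$.

*Equality at $\rho=1$.* For $v\ge1$, let $U^{(v)}=1/v+(1-1/v)U_N$. It has mean one, satisfies $vU^{(v)}\ge1$, and tends to $1/v$ in probability. Take $v=(1-\tau)/(1-\tau-\sigma)$. Let $G$ take three values with probabilities $\sigma$, $\tau$ and $1-\tau-\sigma$, on which $(Y,V,U)$ equals, respectively,

$$(1+\tau/\sigma,\,0,\,U_N),\qquad(0,\,1,\,1),\qquad(1,\,v,\,U^{(v)}).$$

This scenario is admissible, and $1-F(1)\to(1-\tau-\sigma)/v$, which matches the upper bound.

*Lower bound for all $\rho$.* Let $G=\pm$ with equal probability, and set $Y=1\pm2\tau$ and $h=2\sqrt\tau$.

- Given $G=-$, set $(V,U)=(0,U_N)$ with probability $2\sigma$.
- Given $G=+$, set $(V,U)=(1+h,U^{(1+h)})$ with probability $2\sigma/h$.
- In all other cases set $V=U=1$.

This scenario is admissible, with $X=1\pm2\bar\tau$. As $N\to\infty$,

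$$F(\rho)\to\bar\tau+\sigma-2\sigma\bar\tau+\sigma\,\frac{1-2\bar\tau/h}{1+h}\ge\bar\tau+2\sigma-2\sigma\tau-3\sigma\sqrt\tau.$$

Finally, $2\tau\le\sqrt\tau$. ∎

**Proof of Proposition 2(b).** For $Z$ of mean one, $\mathbb E\phi(Z)=1-\mathbb E\sqrt Z$. Let $\chi=\mathbb E[\sqrt U\mid G,V]\in[0,1]$, and write $\mathbb E\chi=\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$. Then

$$\cos\alpha_0\le\mathbb E[\chi\sqrt V]\le\sqrt{\mathbb E\chi^2}\le\cos\vartheta,$$

so $\vartheta\le\alpha_0$.

The variable $\sqrt Y$ has mean at least $\cos\alpha$ and variance at most $\sin^2\alpha$. The variance of $\chi$ is at most $\cos^2\vartheta\sin^2\vartheta$. Bounding their covariance by Cauchy–Schwarz gives

$$1-F(1)=\mathbb E[\chi\sqrt Y]\ge\cos\vartheta\cos(\alpha+\vartheta)\ge\cos\alpha_0\cos(\alpha+\alpha_0).$$

The last step uses $\alpha+\alpha_0\le\pi/2$, which follows from $\tau\le1/4$. For equality, use (10) with $e=\sin^2\alpha_0$ and $p=\sin^2(\alpha+\alpha_0)$. ∎

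**Proof of Proposition 2(c).** Both functions satisfy $M(x)\le\sqrt x$. For Jensen–Shannon, this is the bound $2\sqrt{p(1-p)}$ on the binary entropy in bits [Lin, 1991]. Both are also nonnegative mixtures of the functions $x/(a+x)$ with $a>0$, since

$$(1+x)\ln(1+x)-x\ln x=\int_0^1\Big(\frac x{1+ax}+\frac x{a+x}\Big)\,da.$$

Keep $\chi$ from part (b). Cauchy–Schwarz gives $\chi^2\le(a+Y)\,\mathbb E[U/(a+UY)\mid G,V]$. Hence $\mathbb E[M(UY)\mid G,V]\ge\chi^2M(Y)$, and

$$F(1)\le\tau+\mathbb E[(1-\chi^2)M(Y)].$$

Also $\sigma\ge1-\mathbb E[\chi\sqrt V]\ge\mathbb E(1-\chi^2)/2$.

Let $c_1=M'(x_*)/\phi'(x_*)\ge0$ and $c_0=M(x_*)-c_1\phi(x_*)$. The concave function $M-c_1\phi$ is maximized at $x_*$, so $M\le c_0+c_1\phi$ and $c_0\ge M(1)>0$. Since $\phi\ge0$ and $\tau=2\sigma\phi(x_*)$,

$$F(1)\le\tau+2\sigma c_0+c_1\tau=2\sigma\big(\phi(x_*)+M(x_*)\big)=(1+x_*)\sigma.$$

For the lower bound, note that $D(0,e)=e/2+\mathcal O(e^2)$ and $D(x_*e,e)=e\phi(x_*)+\mathcal O(e^2)$. We may therefore take $e=(2-o(1))\sigma$ and $p=x_*e$ in (10). This gives $\Phi\ge(1+x_*)e/2$. ∎

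**Proof of Proposition 2(d).** For the lower bound, take $e=1-1/c$ and $p=\min\{1,c-1\}$ in (10). Both $D(0,e)$ and $D(p,e)$ vanish.

For the upper bound, first $F(1)\le\mathbb E[UY]=1$. Next, $(UY-c)_+\le U(Y-V)_++(UV-c)_+$. By (6),

$$\mathbb E(Y-V)_+=\mathbb E\max\{Y,V\}-1\le c-1+\tau+\sigma.$$

Thus $F(1)\le c-1+\tau+2\sigma$. ∎
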